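# Weighted Nuclear Norm Minimization with Several Weighted Terms: An Exact Convex Program and No Spurious Local Minima

Claude

*Autonomous unpublished manuscript*

**Abstract** The weighted nuclear norm proximal (WNNP) problem is nonconvex, yet Gu et al. (2017) reduced it to a convex quadratic program for weights in any order. Their reduction needs an unweighted Frobenius fidelity and a single weighted term. This paper removes both restrictions. We split a real matrix into any number of components and charge each one a weighted sum of its singular values and of their squares, with non-negative weights in arbitrary order. We prove that this model is equivalent to a convex quadratic program of polynomial size, and that each of its local minimizers is global. For a weighted fidelity with positive non-descending weights and one weighted nuclear norm with non-descending weights, we obtain the optimal residual singular values in closed form and construct a minimizer explicitly. In general the minimizers do not share the singular vectors of the observation. For positive fidelity weights, we show that the classical solution form is always valid exactly when these weights are non-ascending. When both weight vectors are non-descending, that form loses a factor of at most 4/3, and this constant is sharp.

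**Keywords** Low rank analysis · Weighted nuclear norm · Hidden convexity · Hives

## 1 Introduction

Many low rank estimators act on a data matrix through its singular values. Nuclear norm minimization lowers all of them by the same amount (Cai et al. 2010). Weighted nuclear norm minimization (WNNM) gives each position in the spectrum its own price. Let $Y\in\mathbb R^{m\times n}$ with $m\ge n$, and let $\sigma(X)$ be the non-ascending vector of singular values of $X$. For non-negative weights $w$, put $\|X\|_{w,*}=\sum_i w_i\sigma_i(X)$. The basic step of WNNM is the weighted nuclear norm proximal (WNNP) problem

$$\min_X\ \|Y-X\|_F^2+\|X\|_{w,*}. \tag{1}$$

Throughout, $Y=U\operatorname{diag}(y)V^T$ is a thin singular value decomposition (SVD), with $y=\sigma(Y)$ and $y_i=0$ for $i>n$. The main theorem of Gu et al. (2017) states that (1) is solved by $U\operatorname{diag}(d)V^T$, where $d$ solves the convex quadratic program (QP)

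$$\min_{d_1\ge\dots\ge d_n\ge0}\ \sum_i (y_i-d_i)^2+w_id_i. \tag{2}$$

In (1), only the estimate is weighted. The residual may also be structured, as with occlusion or illumination changes, and it is then natural to measure it by its singular values too (Yang et al. 2017). Weighting both terms gives the *doubly weighted* problem

$$\min_X\ \sum_i v_i\,\sigma_i(Y-X)^2+\|X\|_{w,*}. \tag{3}$$

More generally, the data may consist of several layers, each with its own prior. This gives the *multi-term* model

$$\min_{X_0+\dots+X_K=Y}\ \sum_{j=0}^K\sum_{i=1}^n\Big(v_{ji}\,\sigma_i(X_j)^2+w_{ji}\,\sigma_i(X_j)\Big), \tag{4}$$

where $K\ge1$ and all weights are non-negative. Problem (1) is a special case of (3), which is a special case of (4).

The argument behind (2) rotates $X$ onto the singular vectors of $Y$. It does not extend to these models, because such a rotation can exclude every minimizer of (3), already for $2\times2$ matrices. We show that a convex reformulation exists nevertheless.

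Our results are of three kinds.

1. For all non-negative weights in any order, (4) is equivalent to a convex QP with $O(Kn^2)$ variables and linear constraints (Theorem 1).
2. Under the same assumptions, every local minimizer of (4) is global (Theorem 2).
3. For non-descending $w$, problem (3) reduces to $n$ variables (Theorem 3), with a closed form when $v$ is positive and non-descending (Corollary 1). For positive $v$, we determine when the singular vectors of $Y$ always suffice. If both weight vectors are non-descending, we also find the exact worst-case loss from using those singular vectors (Theorem 4).

Section 2 reviews earlier work and credits the tools we borrow. Section 3 states the results, Sect. 4 discusses their limits, and Sect. 5 concludes. The proofs are in the Appendix.

## 2 Related Work

Chen et al. (2013) and Gu et al. (2014) solved (1) for non-descending weights, and Xie et al. (2014) and Gu et al. (2017) treated arbitrary weights. Related work changes the scalar penalty (Lu et al. 2015; Gagneux et al. 2025) or projects onto spectral cones (Cederberg and Boyd 2025). The inequality of Mirsky (1960) allows any unitarily invariant norm as the fidelity; see Yu and Schuurmans (2011) for closed forms of this type. These reductions all rest on the estimate sharing singular vectors with the data, and they have a convex fidelity. The fidelity in (3) is nonconvex in general. The multi-channel model of Xu et al. (2017) weights the rows of the residual rather than its singular values, and is a different problem. To our knowledge, no exact convex reformulation of (3) or (4) for arbitrary weights has been given.

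Our reformulation uses the solution of the problem of Horn (1962) on eigenvalues of sums, due to Klyachko (1998) and Knutson and Tao (1999, 2001); see the survey of Fulton (2000). The convexity in Theorem 1 comes from that theory. Our part is the reduction of the rectangular weighted model to it, by a compression argument in the spirit of Thompson (1976). Franks (2018) gave an algorithm that approximately constructs matrices with prescribed spectra and prescribed sum.

Massey et al. (2018) proved local-to-global theorems for strictly convex unitarily invariant norms on an orbit. In symplectic geometry, moment maps are known to be open onto their images in the Weyl chamber under suitable hypotheses (Sjamaar 1998; Knop 2002), and O'Shea and Sjamaar (2000) developed real analogues of the convexity theory. Lemma 2 below is a statement of this kind. We prove it directly for real rectangular matrices, using the function of Kempf and Ness (1979), its gradient flow, and the minimum principle of Kiselman (1978) and Loeb (1985). Finally, the lower bound in Theorem 3 is a singular value version of the spectral shift inequality of Hundertmark and Simon (2002).

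## 3 Weighted Nuclear Norm Minimization with Several Terms

The first two theorems hold for a wider class than (4), namely

$$\min_{X_0+\dots+X_K=Y}\ \Phi\big(\sigma(X_0),\dots,\sigma(X_K)\big). \tag{5}$$

We call $\Phi:\mathbb R^{(K+1)n}\to\mathbb R$ *admissible* if it is convex, and non-decreasing in each coordinate on the non-negative orthant. No symmetry is assumed, so the objective of (5) need not be convex in the matrices. The cost in (4) is admissible. So are sums of terms $\sum_i w_i|d_i|^p$ with $p\ge1$ and non-negative weights in any order.

### 3.1 A Convex Program for the Multi-term Model

A *hive* of size $n$ is a real array $h(a,b)$, indexed by integers $a,b\ge0$ with $a+b\le n$. It satisfies $h(0,0)=0$ and, whenever $a+b\le n-2$,

$$\begin{aligned}
h(a+1,b)+h(a,b+1)&\ge h(a,b)+h(a+1,b+1),\\
h(a+1,b)+h(a+1,b+1)&\ge h(a,b+1)+h(a+2,b),\\
h(a,b+1)+h(a+1,b+1)&\ge h(a+1,b)+h(a,b+2).
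\end{aligned} \tag{6}$$

Its *boundary* is the triple $(\alpha,\beta,\gamma)$ given for $1\le i\le n$ by

$$\alpha_i=h(i,0)-h(i-1,0),\quad \beta_i=h(n-i,i)-h(n-i+1,i-1),\quad \gamma_i=h(0,i)-h(0,i-1).$$

**Lemma 1** (Knutson and Tao 1999, 2001; Fulton 2000, Theorem 3, for the real case) *Non-ascending vectors $\alpha,\beta,\gamma\in\mathbb R^n$ are the eigenvalues of real symmetric matrices $A$, $B$ and $A+B$ if and only if some hive has boundary $(\alpha,\beta,\gamma)$.*

One hive for each addition gives the following extension of (2).

**Theorem 1** *Let $\Phi$ be admissible. Problem (5) attains its minimum, which equals that of the convex program*

$$\begin{aligned}
\min\ \ &\Phi(d_0,\dots,d_K)\\
\text{s.t. }\ &d_j,s_j\in\mathbb R^n\text{ are non-ascending and non-negative}\quad(0\le j\le K),\\
&s_0=d_0,\qquad s_K=y,\\
&h_j\text{ is a hive with boundary }(s_{j-1},d_j,s_j)\quad(1\le j\le K).
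\end{aligned} \tag{7}$$

*For every solution of (7) there are positive semidefinite matrices $H_j$ with eigenvalues $d_j$ and $\sum_jH_j=\operatorname{diag}(y)$. For any such matrices, $X_j=UH_jV^T$ is a global minimizer of (5). In particular, (4) is equivalent to a convex QP with $O(Kn^2)$ variables and linear constraints.*

The proof is in Appendix 6.1. The optimal components keep the factors $U$ and $V$, but the middle factors $H_j$ need not be diagonal.

**Remark 1** For model (4) with rational $y$ and rational weights, (7) can be solved exactly in polynomial time (Kozlov et al. 1980). This gives the optimal value and the singular values of an optimal decomposition. The $H_j$ are obtained by realizing $K$ triples of spectra, as in Appendix 6.1. The randomized algorithm of Franks (2018, Proposition 4) realizes a triple up to error $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$. It starts from integer matrices and uses triangular factorizations, so its output is real.

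**Remark 2** Model (4) contains Horn's problem. Take $K=1$, $w_{ji}=0$ and $v_{ji}=1/(2a_{ji})$, where $a_0,a_1$ are positive non-ascending vectors. We have $d^2/(2a)\ge d-a/2$, with equality only at $d=a$. Hence the minimum in (7) equals $\sum_iy_i-\frac12\sum_{j,i}a_{ji}$ exactly when $(a_0,a_1,y)$ is the boundary of a hive.

### 3.2 Local Minimizers

Equality of optimal values does not rule out spurious local minimizers of (5). To rule them out, we must be able to follow a segment in the space of spectra by a small change of the given matrices. The next lemma does this up to an error of higher order.

**Lemma 2** *Let $m>n$, and let $(X_j^\circ)_{j=1}^k$ and $(X'_j)_{j=1}^k$ be two tuples in $\mathbb R^{m\times n}$, each with sum zero. For all small $t>0$ there are real matrices $Z_j$ with*

$$\sigma(Z_j)=(1-t)\,\sigma(X_j^\circ)+t\,\sigma(X_j'),$$

$$\|Z_j-X_j^\circ\|_F=O\big(t^{1/4}\sqrt{\log(1/t)}\big),\qquad \Big\|\sum_jZ_j\Big\|_F=O(t^{5/4}).$$

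*The implied constants depend on the two tuples.*

**Theorem 2** *Let $\Phi$ be admissible and $m\ge n$. Every local minimizer of (5) is a global minimizer. In particular, this holds for (1), (3) and (4) with any non-negative weights.*

Lemma 2 is proved in Appendix 6.2 and Theorem 2 in Appendix 6.3. The theorem allows zero weights, repeated singular values and non-strict local minimizers.

### 3.3 The Doubly Weighted Proximal Operator

When $w$ is non-descending, the hive can be eliminated from (3). Write $w_0=0$ and $x_+=\max(x,0)$.

**Theorem 3** *Let $v\ge0$ be arbitrary and $0\le w_1\le\dots\le w_n$. The minimum of (3) equals that of the convex program*

$$\min_{\substack{\alpha_1\ge\dots\ge\alpha_n\ge0\\ \alpha_i\le y_i}}\ \sum_{i=1}^n\Big(v_i\alpha_i^2+\sum_{r=1}^{n}(w_r-w_{r-1})\,(y_{i+r-1}-\alpha_i)_+\Big). \tag{8}$$

*Let $\alpha$ solve (8). There are $z_1,\dots,z_n\in\mathbb R^n$ such that, for each $r$, the matrix $\operatorname{diag}(y)-\sum_{l\le r}z_lz_l^T$ has eigenvalues*

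$$\gamma_i^{(r)}=\max(\alpha_i,\ y_{i+r}),\qquad 1\le i\le n.$$

*For any such vectors, $\hat X=U\big(\sum_rz_rz_r^T\big)V^T$ solves (3), and $\sigma(Y-\hat X)=\alpha$.*

Each $z_r$ is given by the explicit formula (10) below.

**Corollary 1** *If in addition $0<v_1\le\dots\le v_n$, the solution of (8) is*

$$\alpha_i=\max_{1\le r\le n-i+1}\ \min\Big(y_{i+r-1},\ \frac{w_r}{2v_i}\Big). \tag{9}$$

Both statements are proved in Appendix 6.4. For $v\equiv1$, formula (9) lists the numbers $\min(y_l,w_l/2)$ in non-ascending order. These are the residual singular values of weighted soft-thresholding, so (9) extends Corollary 1 of Gu et al. (2017).

### 3.4 When the Singular Vectors of the Observation Suffice

Call $X$ *aligned* if $X=U\operatorname{diag}(x)V^T$ for some SVD of $Y$ and some $x\in\mathbb R^n$. The entries of $x$ may have any order and signs.

Consider $Y=\operatorname{diag}(6,2)$, $v=(1,4)$ and $w=(8,16)$. Formula (9) gives $\alpha=(4,1)$. The minimum of (3) is 44, attained at

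$$\hat X=\frac12\begin{pmatrix}5&\sqrt5\\ \sqrt5&1\end{pmatrix}.$$

Checking the possible orderings of the diagonal entries shows that the best aligned matrix has value 48. The next theorem describes this effect in general.

**Theorem 4** *Let $v_1,\dots,v_n>0$.*

*(a) Problem (3) has an aligned minimizer for every $Y$ and every $w\ge0$ if and only if $v$ is non-ascending. Otherwise this already fails for some $Y$ and some non-descending $w$.*

*(b) If $v$ and $w\ge0$ are non-descending, some aligned matrix has value at most $4/3$ times the minimum of (3). The constant $4/3$ cannot be lowered, even for $n=2$.*

The proof is in Appendix 6.5. The "if" direction of (a) follows at once from Mirsky's inequality.

## 4 Discussions

The solution of (1) has two features: it is aligned with the data, and its singular values solve a convex program. Theorem 4 shows that the first feature is lost as soon as positive fidelity weights increase anywhere. Theorem 1 shows that the second survives for any number of terms and any non-negative weights. Since zero weights are allowed, the results also cover sums of truncated nuclear norms (Zhang et al. 2012).

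The results have three limits. First, every term must depend on singular values only, so entrywise $\ell_1$ errors, missing entries and row weights are not covered. Second, Theorem 2 concerns local minimizers. It does not exclude saddle points or prove that a particular splitting method converges. Third, the results concern optimization only, and we make no claim about restoration quality on images.

## 5 Conclusion

We extended the convex reformulation of the WNNP problem to decompositions with any number of non-negatively weighted singular value terms, including the fidelity. We also proved that these nonconvex models have no spurious local minimizers. For two terms with non-descending weights and positive fidelity weights, we gave an explicit solution and the sharp factor lost by keeping the singular vectors of the observation.

## 6 Appendix

We use four standard facts (Bhatia 1997; Horn and Johnson 2013). Eigenvalues $\lambda_i$ are listed in non-ascending order.

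**(F1)** For square $M$, $\lambda_i\big((M+M^T)/2\big)\le\sigma_i(M)$. If $\|A\|_2,\|B\|_2\le1$, then $\sigma_i(AMB)\le\sigma_i(M)$.

**(F2)** (Mirsky) For every unitarily invariant norm, $\|\operatorname{diag}(\sigma(A)-\sigma(B))\|\le\|A-B\|$.

**(F3)** If $\operatorname{rank}B\le r$, then $\sigma_i(A-B)\ge\sigma_{i+r}(A)$. Consequently $\sum_{l>r}\sigma_l(A)=\min_{\operatorname{rank}B\le r}\|A-B\|_*$.

**(F4)** Let $S$ be real symmetric with eigenvalues $\gamma$, and let $\gamma_1\ge\gamma_1'\ge\gamma_2\ge\dots\ge\gamma_n\ge\gamma_n'$. Then $S-zz^T$ has eigenvalues $\gamma'$ for some real $z$. In an eigenbasis of $S$, one may take

$$z_i^2=\prod_l(\gamma_i-\gamma_l')\Big/\prod_{l\ne i}(\gamma_i-\gamma_l) \tag{10}$$

if the $\gamma_i$ are distinct. Otherwise, first delete the values common to $\gamma$ and $\gamma'$, with multiplicity, and set the corresponding coordinates of $z$ to zero.

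### 6.1 Proof of Theorem 1

*Proof* Put $D=\operatorname{diag}(y)$, and take a feasible point of (7). By Lemma 1, for each $j\ge1$ there are real symmetric $A_j,B_j$ such that $A_j$, $B_j$ and $A_j+B_j$ have eigenvalues $s_{j-1}$, $d_j$ and $s_j$.

Set $H_0=A_1$. Suppose $H_0+\dots+H_{j-1}$ has eigenvalues $s_{j-1}$. Conjugate the pair $(A_j,B_j)$ by an orthogonal matrix so that $A_j$ equals this sum, and set $H_j=B_j$. After the last step, conjugate all the $H_j$ so that their sum is $D$. They are positive semidefinite because $d_j\ge0$. For any $H_j$ with these properties, the matrices $X_j=UH_jV^T$ sum to $Y$ and satisfy $\sigma(X_j)=d_j$.

This also shows that $0\le d_{ji}\le y_1$. The feasible $(d_0,\dots,d_K)$ therefore form a bounded projection of a polyhedron, which is compact.

Conversely, let $\sum_jX_j=Y$. Let $M_j$ be the symmetric part of $U^TX_jV$, so that $\sum_jM_j=D$. Let $P_j$ be the positive part of $M_j$. By (F1),

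$$\lambda_i(P_j)\le\sigma_i(X_j),\qquad S:=\sum_jP_j\succeq D.$$

Put $C=D^{1/2}(S^\dagger)^{1/2}$, where $S^\dagger$ is the pseudoinverse. Since $0\preceq D\preceq S$, we have $\|C\|_2\le1$, and the range of $D$ lies in that of $S$. Hence $CSC^T=D$.

The matrices $H_j=CP_jC^T$ are positive semidefinite and sum to $D$. By (F1), $\lambda_i(H_j)\le\sigma_i(X_j)$. By Lemma 1, the vectors $d_j=\lambda(H_j)$ and $s_j=\lambda(H_0+\dots+H_j)$ extend to a feasible point of (7). By monotonicity of $\Phi$, its value is at most that of $(X_j)$.

Thus the two problems have the same infimum, and compactness shows that it is attained. Each hive has $O(n^2)$ entries and constraints. □

### 6.2 Proof of Lemma 2

We first set up notation and prove two auxiliary lemmas.

Let $N=m+n$ and $J=\operatorname{diag}(I_m,-I_n)$. For a complex $N\times n$ matrix $B$ of rank $n$, let $B_{[i]}$ consist of its first $i$ columns. Let $\Pi_i(B)$ be the orthogonal projector onto their span, and put

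$$\ell_i(B)=\log\det\big(B_{[i]}^*B_{[i]}\big).$$

By the Cauchy–Binet formula, $\ell_i(B)$ is the logarithm of the sum of the squared moduli of the maximal minors of $B_{[i]}$. For a tuple $B=(B_1,\dots,B_k)$, coefficients $c_{ji}\ge0$ and $G\in GL_N(\mathbb C)$, define

$$f_c(G;B)=\sum_{j=1}^k\sum_{i=1}^nc_{ji}\Big(\ell_i(GB_j)+\ell_i(G^{-T}JB_j)\Big).$$

This is linear in $c$. It is unchanged when $G$ is multiplied on the left by a unitary matrix, so it depends on $G$ only through $P=G^*G$.

**Lemma 3** *Suppose each $B_j(z)$ is entire in $z\in\mathbb C$ and has rank $n$ everywhere. Then $u(z)=\inf_Gf_c(G;B(z))$ is subharmonic or identically $-\infty$.*

*Proof* As an infimum of continuous functions, $u$ is upper semicontinuous. Fix a circle $z=z_0+\rho\zeta$, $|\zeta|=1$, a continuous function $\psi>u$ on it, and $\varepsilon>0$.

By compactness, the circle splits into finitely many arcs, on each of which one constant matrix $P$ gives $f_c<\psi$. Interpolate linearly between these matrices on very short arcs. This gives a continuous positive definite $P(\zeta)$ for which the mean of $f_c$ is less than the mean of $\psi$ plus $\varepsilon$. Passing to a Fejér mean, we may assume that $P(\zeta)$ is a trigonometric polynomial.

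By the matrix Fejér–Riesz theorem (Rosenblum 1968), $P(\zeta)=G(\zeta)^*G(\zeta)$ on the circle, where $G$ is a matrix polynomial that is invertible on the closed unit disc. The function

$$\zeta\mapsto f_c\big(G(\zeta);B(z_0+\rho\zeta)\big)$$

is subharmonic near that disc, because it is a non-negative combination of logarithms of sums of squared moduli of holomorphic functions. Its value at $0$ is at least $u(z_0)$. So $u(z_0)$ is at most the mean of $\psi$ plus $\varepsilon$. Taking the infimum over $\psi$ and $\varepsilon$ gives the sub-mean inequality for $u$. □

**Lemma 4** *There is an absolute constant $C_0$ such that every non-negative superharmonic function $g$ on $\{|z|<2\}$ satisfies $\int_0^1g(x)\,dx\le C_0\,g(0)$.*

*Proof* By the Riesz decomposition (Ransford 1995), $g$ is a non-negative harmonic function plus an integral, against a positive measure, of the Green functions

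$$\mathcal G_a(z)=\log\frac{|4-\bar az|}{2|z-a|},\qquad |a|<2.$$

It suffices to prove the bound for each of these. Harnack's inequality gives it for the harmonic part. It also gives it for $\mathcal G_a$ with $|a|\ge3/2$, which is positive and harmonic on $\{|z|<3/2\}$. For $|a|<3/2$, we have $\mathcal G_a(0)\ge\log(4/3)$, while $\int_0^1\mathcal G_a\le\int_0^1\log(3/|x-a|)\,dx$ is bounded uniformly in $a$. □

*Proof of Lemma 2* **Step 1: frames.** A *frame* is a real $N\times n$ matrix $B$ of rank $n$ with $B^TJB=0$. Gram–Schmidt orthonormalization preserves this condition and the projectors $\Pi_i(B)$. It turns $B$ into $2^{-1/2}\binom{L}{R}$, where $L\in\mathbb R^{m\times n}$, $R\in\mathbb R^{n\times n}$ and $L^TL=R^TR=I_n$.

For a non-ascending $d\ge0$, let $c_i=d_i-d_{i+1}$, with $d_{n+1}=0$. The matrix $Z=L\operatorname{diag}(d)R^T$ has singular values $d$, and

$$\sum_ic_i\big(\Pi_i(B)-J\,\Pi_i(B)J\big)=\begin{pmatrix}0&Z\\Z^T&0\end{pmatrix}. \tag{11}$$

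Thin SVDs of the $X_j^\circ$ and $X'_j$ give orthonormal frames $B_j^\circ,B_j'$ and coefficient arrays $c^\circ,c'\ge0$. We claim that

$$\inf_Gf_{c^\circ}(G;B^\circ)=\inf_Gf_{c'}(G;B')=0. \tag{12}$$

By the polar decomposition, it suffices to consider $G=e^{H/2}$ with $H$ Hermitian. Consider $s\mapsto f_{c^\circ}(e^{sH/2};B^\circ)$. By Cauchy–Binet in eigenbases of $H$ and $H^T$, each term is the logarithm of a non-negative combination of exponentials in $s$. The function is therefore convex. It vanishes at $s=0$, where its derivative is

$$\operatorname{tr}\Big(H\sum_{j,i}c_{ji}^\circ\big(\Pi_i(B_j^\circ)-J\,\Pi_i(B_j^\circ)J\big)\Big).$$

This is zero by (11), because $\sum_jX_j^\circ=0$. So the function is non-negative. The same argument applies to $B'$, which proves (12).

**Step 2: a nearby starting point.** Changing the sign of one pair of singular vectors of $X_j'$ if necessary, we may assume that the two right factors have the same determinant. Since $m>n$, some element of $SO(m)$ maps one left factor to the other. Hence $B_j'=e^{\Omega_j}B_j^\circ$ for a real skew-symmetric $\Omega_j$ that commutes with $J$.

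Put $B_j(z)=e^{z\Omega_j}B_j^\circ$, which is an orthonormal frame for real $z$. Define

$$u^\circ(z)=\inf_Gf_{c^\circ}(G;B(z)),\qquad u'(z)=\inf_Gf_{c'}(G;B(z)).$$

By (12), $u^\circ(0)=u'(1)=0$. By Lemma 3, both functions are subharmonic. Taking $G=I$ shows that both are at most $0$ on the real axis, and at most $C|z|$ everywhere, for some constant $C$.

Let $\eta=\sqrt t<1$. Apply Lemma 4 to $2C\eta-u^\circ(\eta z)$ and to $3C-u'(1-z)$. This gives

$$\int_0^\eta(-u^\circ)\,dx\le2CC_0\,\eta^2,\qquad \int_0^1(-u')\,dx\le3CC_0.$$

So some $x\in[0,\eta]$ satisfies $u^\circ(x)+t\,u'(x)\ge-5CC_0\eta$. Fix this $x$ and put $c=(1-t)c^\circ+tc'$. By linearity in $c$, and since $u^\circ(x)\le0$,

$$f_c(I;B(x))=0,\qquad \inf_Gf_c(G;B(x))\ge-5CC_0\,\eta. \tag{13}$$

**Step 3: a gradient flow.** Solve the real differential equation

$$\dot G=-MG,\qquad G(0)=I,\qquad M=\sum_{j,i}c_{ji}(\Pi_{ji}-J\Pi_{ji}J),\qquad \Pi_{ji}=\Pi_i\big(GB_j(x)\big).$$

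The matrix $M$ is a smooth bounded function of the invertible matrix $G$, so the solution exists for all times $s\ge0$. Since $M$ is symmetric and $JMJ=-M$, we have $G^TJG=J$ throughout. Thus each $GB_j(x)$ is a frame.

Through (11), this frame defines a matrix $Z_j(s)$ with the singular values required in the lemma. Moreover,

$$q(s):=\|M\|_F^2=2\Big\|\sum_jZ_j(s)\Big\|_F^2 .$$

Since $x\le\eta$ and $t\le\eta$, we have $\|Z_j(0)-X_j^\circ\|_F=O(\eta)$, and so $q(0)=O(\eta^2)$.

Along the flow, $G^{-T}J=JG$, so $f_c=2\sum_{j,i}c_{ji}\ell_i(GB_j(x))$. The derivative of $\ell_i(GB_j(x))$ is $-2\operatorname{tr}(M\Pi_{ji})$. Also $q=2\sum_{j,i}c_{ji}\operatorname{tr}(M\Pi_{ji})$. Hence $\dot f_c=-2q$, and (13) yields

$$\int_0^\infty q(s)\,ds=O(\eta). \tag{14}$$

Each projector satisfies $\dot\Pi=-(I-\Pi)M\Pi-\Pi M(I-\Pi)$. It follows that $\operatorname{tr}(M\dot\Pi)=-\|\dot\Pi\|_F^2$, and therefore

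$$\dot q=-4\sum_{j,i}c_{ji}\|\dot\Pi_{ji}\|_F^2\le0.$$

By (11) and the Cauchy–Schwarz inequality,

$$\sum_j\|\dot Z_j\|_F\le2\sum_{j,i}c_{ji}\|\dot\Pi_{ji}\|_F\le\Big(\sum_{j,i}c_{ji}\Big)^{1/2}\sqrt{-\dot q}. \tag{15}$$

**Step 4: stopping the flow.** Take $T=\eta^{-4}$ and $Z_j=Z_j(T)$. Since $q$ is non-increasing, (14) gives $q(T)=O(\eta/T)=O(\eta^5)$. Thus $\|\sum_jZ_j\|_F=O(t^{5/4})$.

By Cauchy–Schwarz, integration by parts and (14),

$$\begin{aligned}
\Big(\int_0^T\sqrt{-\dot q}\,ds\Big)^2&\le\log(1+T)\int_0^T(1+s)(-\dot q)\,ds\\
&\le\log(1+T)\Big(q(0)+\int_0^Tq\,ds\Big)=O\big(\eta\log(1/\eta)\big).
\end{aligned}$$

The sum $\sum_{j,i}c_{ji}$ is bounded independently of $t$. So (15) gives the stated bound on $\|Z_j-X_j^\circ\|_F$. □

### 6.3 Proof of Theorem 2

*Proof* Write $F$ for the objective of (5). Suppose that $X^\circ$ is a local minimizer and that a feasible $X'$ has $\Delta:=F(X^\circ)-F(X')>0$.

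Append a zero row to $Y$ and to all components. The enlarged $X^\circ$ is still a local minimizer. Indeed, deleting the last row of a nearby feasible tuple gives a nearby feasible tuple for the original problem, and by (F1) it does not increase $F$. We may therefore assume $m>n$.

Add the component $X_{K+1}^\circ=X'_{K+1}=-Y$ to both tuples and apply Lemma 2. As $t\to0$, we obtain $Z_j\to X_j^\circ$, with $\sigma(Z_{K+1})=y$ and

$$E:=\sum_{j=0}^{K+1}Z_j=O(t^{5/4}).$$

Choose orthogonal matrices $O_1,O_2$ with $O_1Z_{K+1}O_2^T=-Y$. Along a sequence $t\to0$, these pairs converge to a pair that fixes $Y$. Composing with the inverse of that pair, we may assume that $O_1$ and $O_2$ tend to the identity. Define

$$\tilde X_0=O_1(Z_0-E)O_2^T,\qquad \tilde X_j=O_1Z_jO_2^T\quad(1\le j\le K).$$

These matrices sum to $Y$ and converge to $X^\circ$.

A finite convex function is locally Lipschitz. By (F2) and the convexity of $\Phi$,

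$$F(\tilde X)\le\Phi\big(\sigma(Z_0),\dots,\sigma(Z_K)\big)+O(t^{5/4})\le F(X^\circ)-t\Delta+O(t^{5/4}).$$

For small $t$ this is less than $F(X^\circ)$, contradicting local minimality. □

### 6.4 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3* Summation by parts gives

$$\|X\|_{w,*}=\sum_r(w_r-w_{r-1})\sum_{l\ge r}\sigma_l(X), \tag{16}$$

and all coefficients are non-negative.

Take any $X$, and put $\alpha=\sigma(Y-X)$. Let $X^{(r-1)}$ be the truncated SVD of $X$ with $r-1$ terms. By (F2) and (F3),

$$\sum_{l\ge r}\sigma_l(X)=\big\|(Y-X^{(r-1)})-(Y-X)\big\|_*\ge\sum_i(y_{i+r-1}-\alpha_i)_+ .$$

So the value of $X$ in (3) is at least the objective of (8) at $\alpha$. Replacing $\alpha_i$ by $\min(\alpha_i,y_i)$ makes $\alpha$ feasible and does not increase that objective. This proves one inequality.

Conversely, let $\alpha$ be feasible for (8). Then $\gamma^{(0)}=y$ and $\gamma^{(n)}=\alpha$, and

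$$\gamma_i^{(r-1)}\ge\gamma_i^{(r)}\ge\gamma_{i+1}^{(r-1)}.$$

Applying (F4) successively gives $z_1,\dots,z_n$, and $\sigma(Y-\hat X)=\alpha$. By (F3) and a comparison of traces,

$$\sum_{l\ge r}\sigma_l(\hat X)\le\sum_{l\ge r}\|z_l\|^2=\sum_i\big(\gamma_i^{(r-1)}-\alpha_i\big)=\sum_i(y_{i+r-1}-\alpha_i)_+ .$$

By (16), the value of $\hat X$ in (3) is at most the objective of (8) at $\alpha$. □

*Proof of Corollary 1* The $i$-th summand of (8) is strictly convex in $\alpha_i$. Its left derivative at $a\in(0,y_i]$ is $2v_ia-w_\rho$, where $\rho$ is the largest $r$ with $y_{i+r-1}\ge a$. This derivative is non-positive exactly when $a\le\min\big(y_{i+r-1},w_r/(2v_i)\big)$ for some $r$. Hence (9) minimizes the summand over $[0,y_i]$.

For fixed $r$, the minimum in (9) is non-increasing in $i$, and the range of $r$ shrinks as $i$ grows. So (9) also satisfies the order constraints. □

### 6.5 Proof of Theorem 4

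*Proof* For an aligned matrix, clipping each $x_l$ to $[0,y_l]$ increases neither $|x_l|$ nor $|y_l-x_l|$. We may therefore restrict attention to $0\le x\le y$.

**(a)** If $v$ is non-ascending, then $(\sum_iv_i\sigma_i^2)^{1/2}$ is a unitarily invariant norm. By (F2), replacing a minimizer $X$ by $U\operatorname{diag}(\sigma(X))V^T$ does not increase the objective.

Now suppose $v_i<v_{i+1}$ for some $i$. Choose a positive, strictly descending $y$ with

$$y_i>1/v_i>y_{i+1}>1/v_{i+1}.$$

Take $w=(2,W,\dots,W)$ with $W\ge\max(2,\,2y_1\max_lv_l)$, and suppose there is an aligned minimizer.

Set all entries of $x$ except a largest one to zero, and let $\delta$ be the sum of the removed entries. The penalty falls by $W\delta$. The fidelity rises by at most $2y_1(\max_lv_l)\,\delta$, because sorting does not increase $\ell_1$ distances. So we may assume that $x$ vanishes outside one position $p$.

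The residual singular values then lie in the box $y_{l+1}\le\alpha_l\le y_l$, $1\le l\le n$, and the objective equals

$$\sum_l(v_l\alpha_l^2-2\alpha_l)+2\sum_ly_l. \tag{17}$$

By (F4), every point of this box is realized, with value (17), by a matrix $X$ of rank at most one. Hence $\alpha$ is the unique minimizer of (17) on the box. In particular,

$$\alpha_i=1/v_i>y_{i+1}>\max(1/v_{i+1},\,y_{i+2})=\alpha_{i+1}.$$

So $y_{i+1}$ is not a residual singular value, which forces $p=i+1$. But then $\alpha_i=y_i>1/v_i$, a contradiction.

**(b)** Process $y_1,\dots,y_n$ in order, assigning each one entirely to the residual or entirely to $X$. Suppose $k_p$ of the first $p-1$ values went to the residual. Assign $y_p$ to the cheaper side, at cost

$$\kappa_p=\min\big(v_{k_p+1}\,y_p^2,\ w_{p-k_p}\,y_p\big).$$

The resulting aligned matrix has value $\sum_p\kappa_p$.

Let $\alpha$ solve (8). Let $N_y(t)$ and $N_\alpha(t)$ count the entries of $y$ and $\alpha$ that exceed $t$. The number of indices $i$ with $\alpha_i\le t<y_{i+r-1}$ is $(N_y(t)-N_\alpha(t)-r+1)_+$. By Theorem 3, the minimum of (3) is therefore

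$$\int_0^\infty\Big(\sum_{i\le N_\alpha(t)}2tv_i+\sum_{r\le N_y(t)-N_\alpha(t)}w_r\Big)\,dt .$$

The integrand is a sum of $N_y(t)$ members of the multiset $\{2tv_i\}\cup\{w_r\}$. Since $v$ and $w$ are non-descending, at most $p-1$ members are smaller than $\min(2tv_{k_p+1},w_{p-k_p})$. The $p$-th smallest member is thus at least this large. Hence the minimum of (3) is at least

$$\sum_{p:\,y_p>0}\int_0^{y_p}\min\big(2tv_{k_p+1},\,w_{p-k_p}\big)\,dt\ \ge\sum_{p:\,y_p>0}\frac{\kappa_p}{y_p}\int_0^{y_p}\min\Big(\frac{2t}{y_p},1\Big)\,dt=\frac34\sum_p\kappa_p .$$

For sharpness, take $y=(1,\varepsilon)$ and $v=w=(1,\varepsilon^{-3})$, with $0<\varepsilon<1/4$. The point $\alpha=(1/2,0)$ in (8) has value $3/4+\varepsilon$.

An aligned $X$ with value at most $1$ must satisfy $\sigma_2(X)\le\varepsilon^3$ and $\sigma_2(Y-X)\le\varepsilon^{3/2}$. Both bounds are below $\varepsilon/2$. If $x_2\ge\varepsilon/2$, then $x_1\le\varepsilon^3$, and the value is at least $(1-\varepsilon^3)^2$. Otherwise $1-x_1\le\varepsilon^{3/2}$, and the value is at least $1-\varepsilon^{3/2}$. Letting $\varepsilon\to0$ shows that $4/3$ cannot be lowered. □
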